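# Classifying Backpropagation Rules for Reverse Handlers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reverse handler may give a layer a backward pass that is not the derivative of its forward pass. We determine when such a layer can be simulated by networks built from others. We treat layers with pure handler clauses and total smooth forward maps, and simulation means approximation on compact sets. When the backward maps are smooth, exactly eight classes of layers are closed under simulation. We also classify the closed classes when simulation must survive $r$ enclosing reverse handlers. There are finitely many for each finite $r$, and for unbounded nesting all but six are indexed by subsemigroups of $\mathbb N$. When the backward maps are only continuous, a layer with a non-affine backward pass simulates another exactly when every loss scaling that commutes with the first commutes with the second. The proofs reduce these questions to the study of spaces of functions acting on gradients.

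## 1 Introduction

Neural networks are often trained with a backward pass that is deliberately inexact. Gradients are stopped, reversed, clipped, or passed straight through a quantizer. Sanada, Hoshino, Hirai and Katsumata [16] made such choices programmable. In their language, a layer is an algebraic operation for arrows [15], and a *reverse handler* supplies its forward and backward clauses. Their implementation of the straight-through estimator (STE) [3] shows that handlers go beyond reverse differentiation.

In this paper, we ask how far beyond. Suppose that a handler provides some non-standard layers, and that we may wire copies of them together with ordinary smooth functions. Which other layers can we simulate? This is an analogue, for backpropagation, of Post's classification of Boolean gates [14]. We study it for layers with pure clauses and total smooth forward maps, allowing approximation on compact sets.

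Our starting observation is that the non-standard part of a layer can be detached from its forward behavior. What remains acts as an activation function in the backward pass. Three obstacles stand between this observation and a classification.

**Challenge 1.** A network cannot alter its backward pass independently of its forward pass. We must remove the dependence of a backward clause on the forward input, and later restore an arbitrary dependence, using only the chain rule.

**Challenge 2.** Reverse derivatives are linear in the gradient, so the backward pass has no biases. The usual universal approximation arguments need translations. Without them, scaling symmetries and behavior at the zero gradient become obstructions, and we must show that there are no others.

**Challenge 3.** Reverse handlers can be nested, as in the autoencoder and U-net of [16]. An outer handler differentiates the backward pass produced by an inner one. Hence a simulation that is valid under one handler may fail under two.

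Our results are as follows.

1. Simulation under $r$ further handlers is exactly $C^r$ approximation (Proposition 3.4). The surrounding program may be effectful.
2. For smooth backward maps, we list all closed classes for every $r\in\mathbb N\cup\{\infty\}$ (Theorem 6.1). There are eight for $r=0$, and countably many for $r=\infty$. Each is generated by one layer.
3. For continuous backward maps and $r=0$, the power of a non-affine layer is determined by the loss scalings that commute with it (Theorem 6.3).
4. In both settings, a set of layers simulates every layer exactly when some backward map is non-affine and some backward map fails to preserve the zero gradient (Corollary 6.4).

Proofs are given in the appendices.

## 2 Overview

### 2.1 A Backward Pass without a Forward Pass

Consider a scalar layer $\mathsf{Op}$ with forward map $f(x)$ and backward map $b(x,y)$, where $y$ is the incoming gradient. The network $x\mapsto \mathsf{Op}(x)-f(x)$ always outputs $0$, but it backpropagates the *defect*
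$$e(x,y)=b(x,y)-f'(x)y .$$
Evaluate $j$ copies of this network at $x_0+t/j$ and add the results. The gradient passed to $t$ is $e(x_0+t/j,y)$, which tends to $e(x_0,y)$. In the limit we have a layer that applies one fixed function to the gradient. Such layers can be composed with each other and with linear maps.

### 2.2 Loss Scaling

Multiplying the loss by $\lambda$ is a standard device in mixed-precision training [11]. If every layer satisfies $b(x,\lambda y)=\lambda b(x,y)$, then so does every network. For example, clipping commutes with $\lambda=-1$ and the rectifier $\max(y,0)$ does not, so clipping cannot simulate the rectifier. For non-affine layers under one handler, this turns out to be the only obstruction.

### 2.3 One Handler vs Nested Handlers

Let $\mathsf{Op}$ be the identity in the forward pass and $\tanh$ in the backward pass. The network $x\mapsto\delta^{-1}\mathsf{Op}(\delta x)$ backpropagates $\delta\tanh(y/\delta)$. As $\delta\to0$, it converges uniformly to stop-gradient. However, its derivative at $y=0$ is always $1$, and an enclosing handler can observe this.

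More generally, substituting $y+y^{s'+1}$ into $y^{s+1}$ produces a term of degree $s+s'+1$. Thus the Taylor degrees available at the zero gradient, shifted by one, are closed under addition. This is the source of the semigroups in our classification.

## 3 Rules and Simulation

We write $\mathbb N=\{0,1,\dots\}$, and $[0,r)=\{s\in\mathbb N\mid s<r\}$ for $r\in\mathbb N\cup\{\infty\}$. Convergence *in $C^r$* means uniform convergence on compact sets of every derivative of order at most $r$. The standard basis vectors are $\varepsilon_i$.

### 3.1 Reverse Handlers

We recall the semantics of [16, §7] over the category $\mathbf{Smooth}$, with a function symbol for every smooth map. Commands denote *arrows*, the elements of a free strong promonad $\mathcal A$. Every arrow is a composite of *factors* of two kinds: $\mathrm{arr}(g)$ for a smooth map $g$, and $\mathrm{first}_Z(\mathsf{Op})$, which calls an operation beside an untouched wire $Z$.

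A reverse handler $H$ has a return clause $p\in\mathcal A(C,C)$. For each operation $\mathsf{Op}:A\to B$, it has clauses $q^{\mathrm f}\in\mathcal A(A,B\times D)$ and $q^{\mathrm b}\in\mathcal A(B\times D,A)$. An arrow $a\in\mathcal A(X,Y)$ then acts on continuations by a map $\alpha(a,-):\mathcal A(Y,Y)\to\mathcal A(X,X)$:
$$
\begin{aligned}
\alpha(\mathrm{arr}(g),k)(x)&=\mathtt{let}\ y\Leftarrow k(g(x))\ \mathtt{in}\ \lfloor Dg(x)^\top y\rfloor,\\
\alpha(\mathrm{first}_Z(\mathsf{Op}),k)(x,z)&=\mathtt{let}\ (u,d)\Leftarrow q^{\mathrm f}(x)\ \mathtt{in}\ \mathtt{let}\ (y,w)\Leftarrow k(u,z)\ \mathtt{in}\\
&\qquad \mathtt{let}\ x'\Leftarrow q^{\mathrm b}(y,d)\ \mathtt{in}\ \lfloor(x',w)\rfloor,\\
\alpha(a\ggg a',k)&=\alpha(a,\alpha(a',k)).
\end{aligned}\tag{1}
$$
Here $\lfloor-\rfloor$ returns a pure value. The result of handling $a$ is $[\![H]\!](a)=\alpha(a,p)$.

**Definition 3.1 (rules).** A *rule* $\ell=(f,b):n\to m$ consists of a smooth map $f:\mathbb R^n\to\mathbb R^m$ and a continuous map $b:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$. It is *smooth* if $b$ is smooth, and *affine* if every $b(x,-)$ is affine. Its *defect* is
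$$e_\ell(x,y)=b(x,y)-Df(x)^\top y .$$
Rules compose as lenses,
$$(f,b)\,;(f',b')=\bigl(f'\circ f,\ (x,z)\mapsto b(x,b'(f(x),z))\bigr),$$
and $\otimes$ is parallel composition. A smooth map $g$ gives the rule $\mathsf Rg=(g,\ (x,y)\mapsto Dg(x)^\top y)$.

An operation is *pure in $H$* if $q^{\mathrm f}=\mathrm{arr}\langle f,d\rangle$ and $q^{\mathrm b}=\mathrm{arr}(c)$. Its rule is $(f,b)$ with $b(x,y)=c(y,d(x))$. Every smooth rule arises in this way, by taking $d=\mathrm{id}$. Non-smooth rules extend the model to backward clauses that are executed but never differentiated.

A *network over* a set $\mathcal F$ of rules is a composite of factors $\mathsf Rg$ and $\ell\otimes\mathrm{id}$ with $\ell\in\mathcal F$. An arrow built from operations pure in $H$ is thus a network over their rules. The rule of that network determines how the arrow is handled.

**Lemma 3.2.** *Let $a$ be built from operations pure in $H$, with rule $(f,b)$. For every continuation $k$, possibly effectful,*
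$$\alpha(\mathrm{first}_Z(a),k)(x,z)=\mathtt{let}\ (y,w)\Leftarrow k(f(x),z)\ \mathtt{in}\ \lfloor(b(x,y),w)\rfloor .$$

### 3.2 Simulation

We work in two settings. In the *smooth setting of depth $r$*, all rules are smooth, and limits are taken in $C^r$ for both $f$ and $b$. In the *continuous setting*, all rules are allowed, and limits are taken in $C^0$.

**Definition 3.3 (simulation).** Fix a setting. A set $\mathcal F$ *simulates* a rule $\ell$ if $\ell$ is a limit of rules of networks over $\mathcal F$. We write $[\mathcal F]$ for the set of such $\ell$. A *closed class* is a set of rules that contains every $\mathsf Rg$ and is closed under composition, $\otimes$ and limits.

Composition is continuous and the topologies are metrizable. Hence $[\mathcal F]$ is the least closed class containing $\mathcal F$. Since polynomials are dense in $C^\infty$, allowing only polynomial $g$ would not change $[\mathcal F]$.

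The depth has a meaning in the language. Say that arrows *converge in $C^r$* if they and their limit have factorizations that differ only in the factors $\mathrm{arr}(g)$, and these maps $g$ converge in $C^r$.

**Proposition 3.4.** *Let $\mathsf T$ be an operation pure in $H$, with rule $\ell$. Let $a_j$ be arrows of the same type as $\mathsf T$, built from operations pure in $H$, with rules $\ell_j$. The following are equivalent.*

1. *$\ell_j\to\ell$ in $C^r$.*
2. *For every arrow $a$, every return clause for $H$, and all handlers $H_1,\dots,H_s$ of matching types with $s\le r$ finite,*
$$[\![H_s]\!]\cdots[\![H_1]\!][\![H]\!](a[a_j/\mathsf T])\longrightarrow[\![H_s]\!]\cdots[\![H_1]\!][\![H]\!](a)\quad\text{in }C^0 .$$

The handlers $H_i$ and the other clauses of $H$ are arbitrary. In particular, they may read and update parameters on the heap.

## 4 Examples of Rules

For $\sigma:\mathbb R^n\to\mathbb R^n$, let $\mathrm{hook}(\sigma)$ be the rule with $f(x)=x$ and $b(x,y)=\sigma(y)$. Table 1 lists examples, together with the classes that they generate according to §6. The first five rows are in the smooth setting, and the last three are in the continuous setting.

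| Example | Rule | Generated class |
|---|---|---|
| Auxiliary loss | $\mathrm{hook}(y+1)$ | $\mathsf{Loss}$ |
| Rotational term | $f(x)=x$, $b=y+(-x_2,x_1)$ | $\mathsf{Field}$ |
| Stop-gradient; gradient reversal | $\mathrm{hook}(0)$; $\mathrm{hook}(-y)$ | $\mathsf{Lin}$ |
| Constant gradient | $\mathrm{hook}(1)$ | $\mathsf{Aff}$ |
| Soft clipping | $\mathrm{hook}(\tanh y)$ | $\mathsf{Odd}(\{2,4,\dots\}\cap[0,r))$ |
| Hard clipping | $\mathrm{hook}(y/\max(1,\lVert y\rVert))$ | $\mathsf{Eq}(\{0,\pm1\})$ |
| Rectified gradient | $\mathrm{hook}(\max(y,0))$ | $\mathsf{Eq}([0,\infty))$ |
| Median aggregation | $f(x)=(x,x,x)$, $b=3\,\mathrm{median}(y_1,y_2,y_3)$ | $\mathsf{Eq}(\mathbb R)$ |

*Table 1. Rules and the classes that they generate.*

**Example 4.1 (STE).** The STE layer of [16, Example 4.6] rounds in the forward pass and is the identity in the backward pass. Its forward map is not a total smooth map, but the network
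$$x\mapsto x-4(1+x^2)\,\mathsf{Layer}\bigl(\tfrac14\arctan x\bigr)$$
calls it only where rounding returns $0$. This network is exactly the stop-gradient $\mathrm{sg}$. Any smooth rule $(f,M(x)^\top y)$ is then computed by the known construction [13]
$$\mathrm{sg}(f(x))+\mathrm{sg}(M(x))\,(x-\mathrm{sg}(x)).$$
Conversely, networks over the STE are linear in $y$. So the total smooth rules available from the STE are exactly the linear ones.

## 5 Defect Systems

We now describe the functions that a closed class can apply to gradients. Functions are smooth or continuous according to the setting, and carry its topology.

**Definition 5.1.** A *defect system* is a family $N=(N_m)_{m\ge0}$ of closed linear spaces of functions $\mathbb R^m\to\mathbb R$ such that
$$\sigma\circ(L+\tau)\in N_m$$
whenever $\sigma\in N_k$, $\tau\in N_m^k$, and $L:\mathbb R^m\to\mathbb R^k$ is linear. We write $\mathcal C(N)$ for the set of rules $\ell$ such that every component of $e_\ell(x,-)$ lies in $N$, for all $x$.

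Intuitively, $L$ is a reverse derivative and $\tau$ is a defect added to it.

We name five classes of affine smooth rules by the form of their defects:

- $\mathsf{Exact}$: $e=0$.
- $\mathsf{Loss}$: $e(x,y)=\nabla h(x)$ for some $h$.
- $\mathsf{Field}$: $e(x,y)$ does not depend on $y$.
- $\mathsf{Lin}$: $e$ is linear in $y$.
- $\mathsf{Aff}$: $e$ is affine in $y$.

**Proposition 5.2 (reduction).** *Let $\mathcal C$ be a closed class in either setting. Let $N_m$ consist of the $\sigma$ for which the rule $1\to m$ with $f=0$ and $b(t,y)=\sigma(y)$ lies in $\mathcal C$.*

1. *$N$ is a defect system, and $\mathcal C\subseteq\mathcal C(N)$.*
2. *If $N$ is not the system of all constant functions, then $\mathcal C=\mathcal C(N)$.*
3. *If $N$ is that system and the setting is smooth, then $\mathcal C$ is $\mathsf{Loss}$ or $\mathsf{Field}$.*

It remains to classify defect systems. Put
$$G(N)=\{\lambda\in\mathbb R\mid\sigma(\lambda y)=\lambda\sigma(y)\text{ for all }\sigma\in N\text{ and all }y\}.$$

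**Proposition 5.3.** *In the continuous setting, let $N$ be a defect system containing a non-affine function. Then $N$ contains every continuous $\tau$ such that $\tau(\lambda y)=\lambda\tau(y)$ for all $\lambda\in G(N)$ and all $y$.*

For the smooth setting of depth $r$, call $S\subseteq[0,r)$ *additive* if $s,s'\in S$ and $s+s'<r$ imply $s+s'\in S$. The empty set is additive. Let $J(S)$ consist of the smooth $\sigma$ with $\sigma(0)=0$ whose Taylor component of degree $s+1$ at $0$ vanishes for every $s\in[0,r)\setminus S$. Let $O(S)$ consist of the odd members of $J(S)$.

**Proposition 5.4.** *In the smooth setting of depth $r$, the defect systems are:*

1. *the systems of zero, constant, linear, affine, and all smooth functions;*
2. *$J(S)$, for additive $S\subseteq[0,r)$;*
3. *$O(S)$, for additive $S\subseteq[0,r)\cap2\mathbb N$.*

## 6 Classification

### 6.1 Smooth Rules

Write $\mathsf{Jet}(S)=\mathcal C(J(S))$ and $\mathsf{Odd}(S)=\mathcal C(O(S))$. Let $\mathsf{All}$ be the class of all smooth rules.

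**Theorem 6.1.** *Let $r\in\mathbb N\cup\{\infty\}$. The closed classes in the smooth setting of depth $r$ are exactly the following, and they are pairwise distinct:*

1. *$\mathsf{Exact}$, $\mathsf{Loss}$, $\mathsf{Field}$, $\mathsf{Lin}$, $\mathsf{Aff}$ and $\mathsf{All}$;*
2. *$\mathsf{Jet}(S)$, for additive $S\subseteq[0,r)$;*
3. *$\mathsf{Odd}(S)$, for additive $S\subseteq[0,r)\cap2\mathbb N$.*

At depth $0$, the class $\mathsf{Jet}(\emptyset)$ consists of the rules with $b(x,0)=0$, and $\mathsf{Odd}(\emptyset)$ of the rules that are odd in $y$. The eight classes are ordered by $\mathsf{Lin}\subset\mathsf{Aff}$ and the two chains
$$\mathsf{Exact}\subset\mathsf{Loss}\subset\mathsf{Field}\subset\mathsf{Aff}\subset\mathsf{All},$$
$$\mathsf{Exact}\subset\mathsf{Lin}\subset\mathsf{Odd}(\emptyset)\subset\mathsf{Jet}(\emptyset)\subset\mathsf{All}.$$

**Corollary 6.2.** *There are finitely many closed classes of smooth rules at each finite depth. At depths $0,1,2,3,4$ there are $8,10,12,16,20$, respectively. At depth $\infty$ there are countably infinitely many. At every depth, each closed class is generated by a single rule.*

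### 6.2 Continuous Rules

The *scaling monoid* of a set $\mathcal F$ of rules is
$$G(\mathcal F)=\{\lambda\in\mathbb R\mid b(x,\lambda y)=\lambda b(x,y)\text{ for all }(f,b)\in\mathcal F\text{ and all }x,y\}.$$
Let $\mathsf{Eq}(G)$ consist of the rules $\ell$ with $G\subseteq G(\{\ell\})$.

**Theorem 6.3.** *In the continuous setting, let $\mathcal F$ contain a non-affine rule. Then $\mathcal F$ simulates $\ell$ if and only if $G(\mathcal F)\subseteq G(\{\ell\})$.*

*Moreover, $G\mapsto\mathsf{Eq}(G)$ is a bijection onto the closed classes containing a non-affine rule. Here $G$ ranges over $\{1\}$ and the sets $\{0\}\cup G'$, where $G'$ is a closed subgroup of $\mathbb R^\times$.*

The next statement corresponds to Post's criterion for functional completeness.

**Corollary 6.4.** *In either setting, $\mathcal F$ simulates every rule of that setting if and only if it contains a non-affine rule and a rule with $b(x,0)\ne0$ for some $x$.*

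For non-affine smooth classes, limits cannot be removed from the definition of simulation.

**Proposition 6.5.** *Let $\mathcal F$ be a countable set of smooth rules. There is a smooth rule that is not the rule of any network over $\mathcal F$, but that lies in every closed class containing a non-affine rule, at every depth.*

### 6.3 Examples

**Example 6.6 (clipping, continued from Table 1).** In the continuous setting, soft clipping and hard clipping in any positive dimension all simulate one another. Clipping and the rectified gradient are incomparable. Together they simulate exactly the rules with $b(x,0)=0$. Either one, together with an auxiliary loss, simulates every rule.

At depth $1$, soft clipping does not simulate stop-gradient, because $0\notin\{2,4,\dots\}$. Thus the failure in §2.3 cannot be repaired by a different network.

**Example 6.7 (median aggregation).** The median commutes with every real scaling. Hence it is the weakest non-affine rule in the continuous setting: every non-affine rule simulates it.

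**Example 6.8 (a gap in a semigroup).** The rule $\mathrm{hook}(y+y^4+y^6)$ generates $\mathsf{Jet}(S)$ with $S=\{3,5,6,8,9,10,\dots\}\cap[0,r)$. It simulates $\mathrm{hook}(y+y^d)$ at every depth when $d\ge9$. It simulates $\mathrm{hook}(y+y^8)$ under seven enclosing handlers, but not under eight.

## 7 Related Work

Reverse handlers and their semantics are due to Sanada, Hoshino, Hirai and Katsumata [16], who build on reverse derivative categories [6]. The description of backpropagation by lenses and the functor $\mathsf R$ is developed by Cruttwell et al. [7]. Estep [8] studies custom derivatives in a higher-order language. These works provide ways to define backward passes. They do not classify the resulting rules.

The closest results on expressive power concern stop-gradient. Balduzzi et al. [2] show that every smooth vector field is the gradient of an expression containing stop-gradients. Otte [13] uses stop-gradient to prescribe an arbitrary surrogate derivative. In our terms, these constructions show that one particular rule generates $\mathsf{Lin}$. Our theorems determine the class generated by any set of smooth rules, and by any set of continuous rules with a non-affine member. We know of no earlier classification of this kind. The form of the question follows Post [14] and the classification of reversible gates by Aaronson, Grier and Schaeffer [1].

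Several analytic ideas in the proofs are classical. De Leeuw and Katznelson [9] showed that a non-affine operating function can replace multiplication in the Stone–Weierstrass theorem when constants are present. Briem [5] studied operating functions on spaces without constants. Proposition 5.3 belongs to this line of work, and we do not claim that its case of one-variable generators is new. Mollifying an activation and differentiating in its weights is familiar from universal approximation [10]. We also use de Branges's extreme-point argument [4], and a local form of the argument behind Nachbin's theorem on dense algebras of smooth functions [12].

## 8 Conclusion and Future Work

We classified pure smooth backpropagation rules up to simulation at every depth of handler nesting (Theorem 6.1). For non-affine continuous rules under one handler, we showed that the scaling monoid is a complete invariant (Theorem 6.3).

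Three cases remain outside these theorems: classes of affine rules that are merely continuous, discontinuous backward maps such as quantized gradients, and rules whose own clauses are effectful. We also give no bounds on the size of the simulating networks.

## A Proofs for Section 3

**Proof of Lemma 3.2.** For a factor $\mathrm{arr}(g)$, use (1) and $\mathsf R(g\times\mathrm{id})=\mathsf Rg\otimes\mathrm{id}$. For a pure operation, use (1) and move the pure computation of $d(x)$ past $k$. Nesting two expressions of the stated form gives the composition formula of Definition 3.1. The claim follows by induction on the number of factors. ∎

**Proof of Proposition 3.4.** Assume condition 1, and process the factors of $a$ from right to left. By (1) and Lemma 3.2, each step sends a continuation $k$ to a composite of $\mathrm{first}(k)$ with other arrows. Those arrows are either independent of $j$, or pure and built from the two components of $\ell_j$. Hence $[\![H]\!](a[a_j/\mathsf T])\to[\![H]\!](a)$ in $C^r$.

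By (1), a further handler uses each factor $\mathrm{arr}(g)$ only through $g$ and $Dg$. It therefore turns $C^t$ convergence into $C^{t-1}$ convergence. This proves condition 2.

Conversely, take $a(x,y)=\mathtt{let}\ u\Leftarrow\mathsf T(x)\ \mathtt{in}\ \lfloor y\cdot u\rfloor$, with constant return clause $1$. Then $[\![H]\!](a)=\mathrm{arr}(\Phi)$ with $\Phi(x,y)=(b(x,y),f(x))$, and likewise for each $\ell_j$. A handler with constant return clause $\varepsilon_i$ sends $\mathrm{arr}(\Psi)$ to $\mathrm{arr}(\nabla\Psi_i)$. Thus $s$ handlers produce any partial derivative of $\Phi$ of order $s$.

Finally, $C^0$ convergence of pure arrows implies $C^0$ convergence of their maps: interpret every operation as the zero map in the given factorizations. This proves condition 1. ∎

## B Proof of Proposition 5.2

Let $\mathcal Z(n,m)$ be the set of $e$ such that $(0,e):n\to m$ lies in $\mathcal C$.

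Running two rules on copies of the input and adding their outputs gives $(f+f',b+b')$. Hence $\mathcal Z(n,m)$ is closed under sums, as well as limits. Adding $\mathsf R(\pm f)$ shows that
$$\ell\in\mathcal C\iff e_\ell\in\mathcal Z .$$

Let $e\in\mathcal Z(n,m)$. Let $g:\mathbb R^{n'}\to\mathbb R^n$ be smooth, and let $A$ be a smooth function on $\mathbb R^{n'}$ with values in $m\times m'$ matrices. Then
$$(x,y)\mapsto Dg(x)^\top e(g(x),A(x)y)\quad\text{lies in }\mathcal Z(n',m').\tag{2}$$
Indeed, apply $(0,e)$ to $g(x)$ and multiply the output by $A(x)^\top$. The derivative of $A$ contributes nothing, because that output is zero.

**Part 1.** The set $N_m$ is closed under sums and limits. By (2) with $g(t)=ct$, it is closed under scalars.

For $\tau\in N_m^k$, apply (2) to $\tau_i$ with $g(x)=x_i$ and sum over $i$. This gives $\tau(y)\in\mathcal Z(k,m)$. Adding $\mathsf R(L^\top)$ gives a rule $k\to m$ with backward map $Ly+\tau(y)$. Precomposing with $(0,\sigma):1\to k$ gives $(0,\sigma\circ(L+\tau))$. So $N$ is a defect system.

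Let $e\in\mathcal Z(n,m)$. Apply (2) with $g(t)=x_0+t\varepsilon_i/j$ and add $j$ copies. The result is $e_i(x_0+t\varepsilon_i/j,y)$, which converges to $e_i(x_0,y)$. Thus $\mathcal C\subseteq\mathcal C(N)$.

**Part 2.** Let $\sigma\in N_m$ satisfy $\sigma(0)=0$, and let $\phi:\mathbb R^n\to\mathbb R$ be smooth. We first show that
$$\phi(x)\sigma(y)\varepsilon_i\in\mathcal Z(n,m).\tag{3}$$
By (2), $\mathcal Z(n,m)$ contains $c\,\sigma(\psi(x)y)\varepsilon_i$ for every real $c$ and smooth $\psi$. Taking limits of Riemann sums, it contains $I_\delta\varepsilon_i$, where
$$
\begin{aligned}
I_\delta(x,y)&=\frac1\delta\int_0^1\bigl[\sigma((t+\delta\phi(x))y)-\sigma(ty)\bigr]\,dt\\
&=\phi(x)\int_0^1\bigl[\sigma((1+u\delta\phi(x))y)-\sigma(u\delta\phi(x)y)\bigr]\,du .
\end{aligned}
$$
The second expression converges to $\phi(x)\sigma(y)$ as $\delta\to0$, in either setting. This proves (3).

Now let $e$ be the defect of a rule in $\mathcal C(N)$. Put $\omega(x)=e(x,0)$ and $e^0=e-\omega$. For $\sigma\in N$, the constant $\sigma(0)=\sigma\circ0$ lies in $N$. So the components of $e^0(x,-)$ lie in $N$.

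Mollifying in $x$ and taking Riemann sums exhibits $e^0$ as a limit of finite sums $\sum_\nu\phi_\nu(x)e^0(x_\nu,y)$. By (3), $e^0\in\mathcal Z$.

If $N$ has no nonzero constant, then $\omega=0$ and we are done. Otherwise $N$ contains all constants and, by hypothesis, a non-constant function. So there are $\sigma\in N_k$ and $c\in\mathbb R^k$ with $\sigma(0)=0$ and $\sigma(c)=1$. Compose $(0,\phi(x)\sigma(y)\varepsilon_i):n\to k$ with the rule $(0,c):k\to m$. This gives $\phi(x)\varepsilon_i\in\mathcal Z(n,m)$. Sums and limits give $\omega\in\mathcal Z$, and hence $e\in\mathcal Z$.

**Part 3.** All defects now have the form $\omega(x)$. Regard them as $1$-forms. By (2), membership in $\mathcal Z(n,m)$ is independent of $m$ and is preserved by pullback. Pulling back $dt$ gives every exact form, so $\mathsf{Loss}\subseteq\mathcal C\subseteq\mathsf{Field}$.

If $\mathcal C\ne\mathsf{Loss}$, the Poincaré lemma gives $\omega\in\mathcal Z$ with $d\omega\ne0$. After an affine pullback to $\mathbb R^2$, we may assume $d\omega=du\wedge dv$ at the origin. After adding an exact form, we may also assume $\omega(0)=0$.

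The sum of $j^2$ copies of the pullback along $z\mapsto z/j$ has coefficients $j\,\omega(z/j)$. It converges in $C^\infty$ to the linear part of $\omega$, which differs from $u\,dv$ by an exact form. Thus $u\,dv\in\mathcal Z$. Pulling back along $(\phi,x_i)$ gives $\phi\,dx_i$, so $\mathcal C=\mathsf{Field}$. ∎

## C Proofs of Propositions 5.3 and 5.4

For a defect system $N$, let $V_m$ be the sum of $N_m$ and the linear functions. This space is closed, being the sum of a closed space and a finite-dimensional one. The family $V$ is closed under composition, and $\sigma\circ F\in N$ whenever $\sigma\in N$ and the components of $F$ lie in $V$.

### C.1 Two Lemmas for Both Settings

**Lemma C.1.** *Suppose that $N$ contains a non-affine function and a function that is nonzero at $0$. Then $N$ contains the constants. Moreover, $N^0=\{\sigma\in N\mid\sigma(0)=0\}$ is a defect system containing a smooth $\sigma:\mathbb R\to\mathbb R$ with $\sigma'(0)\ne0$ and $\sigma''(0)\ne0$.*

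*Proof.* Composition with the zero map gives the constants. Taking $\tau$ constant in Definition 5.1 shows that $N$ is translation invariant, so it is closed under mollification. Mollify a non-affine member and restrict it to a line on which it is non-affine. Its first two derivatives are both nonzero at some point. Translate that point to $0$ and subtract the value there. The axioms for $N^0$ are immediate. ∎

**Lemma C.2.** *Let $p\ge m+1$ and $m\ge1$. Let $\rho:\mathbb R^p\to\mathbb R$ be continuous, non-affine, and $C^1$ away from $0$. If $y,y'\in\mathbb R^m\setminus0$ and $y'\notin G(N)y$, then there is $F\in V_m^p$, nonzero away from $0$, with $\nabla\rho(F(y))\ne\nabla\rho(F(y'))$.*

*Proof.* We find $\tau\in N_m$ such that $(y,\tau(y))$ and $(y',\tau(y'))$ are linearly independent. If $y$ and $y'$ are independent, take $\tau=0$. Otherwise $y'=\lambda y$ with $\lambda\notin G(N)$. Choose $\sigma\in N$ and $z$ with $\sigma(\lambda z)\ne\lambda\sigma(z)$. Let $\tau$ be $\sigma$ composed with a linear map sending $y$ to $z$.

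Since $\mathbb R^p\setminus0$ is connected, $\nabla\rho$ is non-constant there. By continuity, it differs at two linearly independent points. Let $A:\mathbb R^{m+1}\to\mathbb R^p$ be an injective linear map sending our two vectors to those points. Take $F=A\circ\langle\mathrm{id},\tau\rangle$. ∎

### C.2 The Continuous Setting

We use the following consequence of the Hahn–Banach and dominated convergence theorems.

(∗) *Let $E\subseteq C(\mathbb R^m)$ be a closed subspace. If a sequence in $E$ is uniformly bounded on each compact set and converges pointwise to a continuous function, then that function lies in $E$.*

Call a function *tame* if it is $O(\lVert y\rVert)$ as $y\to0$.

**Lemma C.3.** *If all members of $N$ vanish at $0$ and some member is nonlinear, then some nonlinear member is tame.*

*Proof.* It suffices to find such a member of $V$. If $V_1$ contains only linear functions, then every member of $V$ satisfies $\sigma(ty)=t\sigma(y)$ and is tame.

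Otherwise take a nonlinear $\sigma\in V_1$. Replace it by $\int\sigma(ty)\phi(t)\,dt$ for a narrow smooth bump $\phi$ at $1$. It remains nonlinear and is now smooth away from $0$. If it is tame, we are done. If not, its even or odd part is not tame. So assume that $\sigma$ is even or odd, smooth away from $0$, and not tame.

*Step 1: bounded iterates.* Put $M(s)=\max_{|y|\le s}|\sigma(y)|$. The function $M(s)/s$ is continuous and unbounded on $(0,1]$. For $c>M(1)$, let $s\in(0,1)$ be the largest solution of $M(s)=cs$. Put $K=s^{-1/2}$, so that $K\to\infty$ as $c\to\infty$.

Choose $y_0\in(0,s]$ with $|\sigma(y_0)|=cs$, and put $\Gamma(y)=\sigma(y_0y)/\sigma(y_0)$. Then $\Gamma(1)=1$ and $|\Gamma|\le1$ on $[-1,1]$. By the maximality of $s$,
$$|\Gamma(y)|\le \frac{M(s|y|)}{cs}<|y|\qquad(1<|y|\le K^2).$$

Choose $\delta\in(0,1)$ so small that $T=(1-\delta)\mathrm{id}+\delta\Gamma\in V_1$ is increasing on $[1,K^2]$. Then $T$ preserves $[-1,1]$ and $[1,K^2]$, and $|T(y)|<|y|$ for $1<|y|\le K^2$.

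For small $\eta>0$, the interval $[-1-\eta,1+\eta]$ is preserved by $T$. On $1+\eta\le|y|\le K^2$, the difference $|y|-|T(y)|$ has a positive minimum. Hence
$$T^n([-K^2,K^2])\subseteq[-1-\eta,1+\eta]\quad\text{for all large }n .$$
If $\sigma$ is even, then $\Gamma(-1)=1$. So $T>-1$ on $[-1,1]$, and therefore on a slightly larger interval. In that case $T^n>-1$ on $[-K^2,K^2]$ for all large $n$.

Taking $\beta(y)=T^n(Ky)$ and letting $c\to\infty$, we obtain $\beta_j\in V_1$ and $K_j\to\infty$ with
$$|\beta_j|\le1+1/j\ \text{ on }[-K_j,K_j],\qquad \beta_j\ge1\ \text{ on }[1/K_j,K_j].$$
If $\sigma$ is odd, then $\beta_j$ is odd. If $\sigma$ is even, then $\beta_j>-1$ on $[-K_j,K_j]$.

*Step 2: a substitute for a bias.* In the odd case, put $\chi_j=\beta_j$. This sequence converges pointwise to $\mathrm{sgn}$.

In the even case, $\pi_j(y)=\beta_j(y)+\beta_j(-y)$ is positive for $1/K_j\le|y|\le K_j$, and is bounded by $4$ on $[-K_j,K_j]$. For sufficiently large $k(j)\ge j$, the functions $\chi_j=\beta_{k(j)}\circ\pi_j$ therefore converge pointwise to $|\mathrm{sgn}|$.

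In both cases $\chi_j\in V_1$, and $|\chi_j|\le2$ on $[-K_j,K_j]$.

*Step 3.* Let $\phi$ be a narrow even bump at $0$. Then $\bar\sigma(y)=\int\sigma(y+t)\phi(t)\,dt$ is smooth and non-affine. If $\sigma$ is odd, then $\bar\sigma(0)=0$. The functions
$$\int\sigma(y+t\chi_j(y))\phi(t)\,dt-\bar\sigma(0)\chi_j(y)$$
lie in $V_1$, are uniformly bounded on each compact set, and converge pointwise to $\bar\sigma-\bar\sigma(0)$. By (∗), this tame nonlinear function lies in $V_1$. ∎

**Proof of Proposition 5.3.** First assume that all members of $N$ vanish at $0$. Fix $m\ge1$ and write $G=G(N)$.

*Step 1: a Lipschitz member.* Take a tame nonlinear $\sigma$ from Lemma C.3. By adding unused variables, regard it as a member of $N_p$ with $p\ge m+1$. Put
$$\rho(y)=\int_{GL_p}\sigma(Ay)\phi(A)\,dA,$$
where $dA$ is Haar measure and $\phi$ is a narrow smooth bump at the identity. Then $\rho\in N_p$ is nonlinear.

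The function $\rho(By)=\int\sigma(Ay)\phi(AB^{-1})\,dA$ is smooth in $B$. For $y\ne0$, the map $B\mapsto By$ is a submersion. So $\rho$ is smooth away from $0$. Differentiating at $B=I$ gives
$$y_j\,\partial_i\rho(y)=\int\sigma(Ay)\phi_{ij}(A)\,dA$$
with $\phi_{ij}$ smooth and compactly supported. The right side is $O(\lVert y\rVert)$ on bounded sets. Thus $\nabla\rho$ is bounded on bounded sets, and $\rho$ is locally Lipschitz.

*Step 2: multipliers.* Let $F\in V_m^p$ be nonzero away from $0$. Put $\gamma=\partial_i\rho\circ F$ away from $0$, and $\gamma(0)=0$. For $h\in V_m$, the quotients
$$\delta^{-1}\bigl(\rho\circ(F+\delta h\varepsilon_i)-\rho\circ F\bigr)\in N_m$$
are uniformly bounded on compact sets and converge pointwise to $\gamma h$ as $\delta\to0$. The limit is continuous, since $\gamma$ is locally bounded and $h(0)=0$. By (∗),
$$\gamma V_m\subseteq N_m .$$
By Lemma C.2, these multipliers separate nonzero points $y,y'$ with $y'\notin Gy$. At each $y\ne0$, some multiplier is nonzero: take $F$ linear and injective, sending $y$ to a point where $\nabla\rho\ne0$.

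*Step 3: annihilating measures.* Let $\tau$ be as in the proposition, and let $B$ be a closed ball centered at $0$. We must approximate $\tau$ on $B$ by members of $N_m$. By the Hahn–Banach and Krein–Milman theorems, it suffices to show $\int\tau\,d\mu=0$ when $\mu$ is an extreme point of the unit ball of signed measures on $B$ annihilating $N_m$. That ball contains the point mass at $0$, so $\lVert\mu\rVert=1$.

For a multiplier $\gamma$, the measure $\gamma\mu$ also annihilates $N_m$. Choose $c_1\ne0$ and $c_2$ such that $\gamma'=c_1\gamma+c_2$ takes values in $[1/3,2/3]$ on $B$. The two terms of
$$\mu=\gamma'\mu+(1-\gamma')\mu$$
annihilate $N_m$, and their norms add up to $1$. By extremality, $\gamma$ is constant $|\mu|$-almost everywhere. By continuity, it is constant on $\operatorname{supp}\mu\setminus0$.

If this set is empty, we are done, since $\tau(0)=0$. Otherwise it lies in $Gy_0$ for any one of its points $y_0$, by Step 2. Choose a linear function $h$ with $h(y_0)=\tau(y_0)$. Then $h=\tau$ on $Gy_0$. Choose a multiplier with $\gamma(y_0)\ne0$. The function $\gamma h/\gamma(y_0)\in N_m$ agrees with $\tau$ on $\operatorname{supp}\mu$. Hence $\int\tau\,d\mu=0$.

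Finally, suppose that some member of $N$ is nonzero at $0$, and take $\sigma\in N^0$ from Lemma C.1. Differentiating $\sigma(\lambda y)=\lambda\sigma(y)$ twice at $0$ gives $\lambda^2=\lambda$. So $G(N^0)=\{0,1\}$. By the first case, $N^0$ contains every continuous function vanishing at $0$. Thus $N$ contains every continuous function. ∎

### C.3 The Smooth Setting

**Proof of Proposition 5.4.** Suppose that $N$ contains only affine functions. With each member, it contains its constant part and its linear part. By linear substitution, it contains all nonzero constants or none, and all nonzero linear functions or none. This gives four systems.

Next suppose that $N$ contains a non-affine function and that all its members vanish at $0$. Put $P=\{\pm1\}$ if every member is odd, and $P=\{1\}$ otherwise. Call a smooth function *admissible* if it commutes with multiplication by $P$.

We have $G(N)=P\cup\{0\}$. Otherwise, inverting if necessary, $G(N)$ contains some $\lambda$ with $0<|\lambda|<1$. Then $\sigma(u)=\lambda^{-n}\sigma(\lambda^nu)\to\nabla\sigma(0)\cdot u$ for every $\sigma\in N$, so every member is linear.

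*Step 1: multipliers.* Fix $m\ge1$. Let $\mathcal M$ be the set of smooth $P$-invariant functions $\gamma$ on $\mathbb R^m$ with $\gamma V_m\subseteq N_m$. It is an algebra, possibly without unit, and is closed under $C^\infty$ limits. By polynomial approximation, $\Psi\circ\Phi\in\mathcal M$ whenever $\Phi\in\mathcal M^q$ and $\Psi$ is smooth with $\Psi(0)=0$.

Fix a nonlinear $\sigma\in N_p$ with $p\ge m+1$. Difference quotients as in §C.2, which now converge in $C^\infty$, show that $\partial_i\sigma\circ F\in\mathcal M$ for every $F\in V_m^p$. For each $y_0\ne0$, we claim:

- **(a)** Some member of $\mathcal M$ is nonzero at $y_0$.
- **(b)** $\mathcal M$ separates $y_0$ from every $y\notin Py_0$.
- **(c)** The differentials of members of $\mathcal M$ span the cotangent space at $y_0$.

For (a), take $F$ linear, sending $y_0$ to a point where $\nabla\sigma\ne0$. For (b) with $y=0$, send $y_0$ to a point where $\nabla\sigma\ne\nabla\sigma(0)$. For $y\ne0$, use Lemma C.2.

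For (c), let $v\ne0$. It suffices to find a linear $F$ with $\nabla^2\sigma(Fy_0)Fv\ne0$. If $v$ and $y_0$ are independent, then $Fy_0$ and $Fv$ can be chosen freely. If they are dependent, we need $u$ with $\nabla^2\sigma(u)u\ne0$. Such a $u$ exists, since otherwise $\nabla\sigma$ is constant on rays, and hence equal to $\nabla\sigma(0)$ everywhere.

*Step 2: functions supported away from $0$.* Let $B$ be a closed ball centered at $0$, and let $y_0\in B\setminus0$. By (c), some $\Phi'\in\mathcal M^m$ maps an open neighborhood $U$ of $y_0$ diffeomorphically onto an open set $U'$. By (a), (b) and compactness, we can append components to obtain $\Phi\in\mathcal M^q$ with
$$\Phi(y_0)\notin\{0\}\cup\Phi(B\setminus PU).$$
Choose a smooth $\chi\ge0$ with $\chi(\Phi(y_0))>0$, whose support is compact, lies in $U'\times\mathbb R^{q-m}$, and avoids the set on the right.

For any smooth $P$-invariant $\gamma$, put
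$$\Psi(w)=\chi(w)\,\gamma\bigl((\Phi'|_U)^{-1}(w_1,\dots,w_m)\bigr),$$
extended by zero. Then $\Psi\circ\Phi\in\mathcal M$, and it agrees with $(\chi\circ\Phi)\gamma$ on $B$.

Now let $\gamma$ be $P$-invariant with compact support in $B\setminus0$. Finitely many functions $\chi_\nu\circ\Phi_\nu$ have a sum $\theta$ that is positive on this support. Apply the construction to $\gamma/\theta$ and sum over $\nu$. This gives a member of $\mathcal M$ that agrees with $\gamma$ on $B$. Since $B$ may be arbitrarily large, $\gamma\in\mathcal M$.

If $\tau$ is admissible with compact support in $\mathbb R^m\setminus0$, it follows that
$$\tau=\sum_i\frac{\tau(y)y_i}{\lVert y\rVert^2}\,y_i\in N_m .$$
Let $q\le r$ be finite. By radial cutoffs, any admissible function whose Taylor polynomial of order $q$ at $0$ vanishes is a $C^q$ limit of such functions. Hence it lies in the $C^q$ closure of $N_m$.

*Step 3: Taylor degrees.* Let $S$ be the set of $s\in[0,r)$ for which some member of $N$ has a nonzero Taylor component of degree $s+1$. If $P=\{\pm1\}$, then $S\subseteq2\mathbb N$.

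Let $s\in S$, and let $q\ge s+1$ be finite. Restrict a witness to a suitable line through $0$, and take a linear combination of its dilations. By the Vandermonde determinant, we obtain a member of $N_1$ whose Taylor polynomial of order $q$ is $y^{s+1}$.

Powers of linear forms span the homogeneous polynomials. Hence, for every admissible $\tau\in J(S)$ and every finite $q\le r$, some member of $N_m$ has the same Taylor polynomial of order $q$ as $\tau$. By Step 2, $\tau$ lies in the $C^q$ closure of $N_m$ for every such $q$. So $\tau\in N_m$. Thus $N=J(S)$ or $N=O(S)$, according to $P$.

If $s,s'\in S$ are positive, then $(y+y^{s'+1})^{s+1}\in N_1$. Its coefficient in degree $s+s'+1$ is $s+1$. Hence $S$ is additive.

*Step 4: the remaining case and the converse.* Suppose that $N$ contains a non-affine function and a function that is nonzero at $0$. By Lemma C.1, the system $N^0$ has $P=\{1\}$, and its set $S$ contains $\{0,1\}\cap[0,r)$. So $S=[0,r)$, and $N$ contains every smooth function.

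Conversely, let $S$ be additive. The spaces $J(S)$ are closed in $C^r$. Let $\sigma$ and the components of $\tau$ lie in $J(S)$. A Taylor term of $\sigma\circ(L+\tau)$ of degree $n\le r$ comes from a component of $\sigma$ of degree $d$, and components of $L+\tau$ of degrees $d_1,\dots,d_d$. These satisfy
$$n-1=(d-1)+\sum_i(d_i-1),$$
with $d-1\in S$ and $d_i-1\in S\cup\{0\}$. Hence $n-1\in S$, and $J(S)$ is a defect system. Composition preserves oddness, so $O(S)$ is one too. The five systems in the first item clearly satisfy Definition 5.1. ∎

## D Proofs for Section 6

**Proof of Theorem 6.1.** By Propositions 5.2 and 5.4, every closed class is in the list. We check the converse.

If $\ell=(f,b)$ and $\ell'=(f',b')$ have defects $e$ and $e'$, then $\ell;\ell'$ has defect
$$Df(x)^\top e'(f(x),z)+e\bigl(x,\ Df'(f(x))^\top z+e'(f(x),z)\bigr).$$
So each $\mathcal C(N)$ is closed under composition. For $\mathsf{Loss}$, this expression is $\nabla(h'\circ f+h)$. All the listed classes contain every $\mathsf Rg$ and are closed under $\otimes$.

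Let $\ell_j\to\ell$ be a sequence in one of the classes. If $r\ge1$, then $e_{\ell_j}(x,-)\to e_\ell(x,-)$ in $C^r$ for each $x$, so $\mathcal C(N)$ is closed.

If $r=0$, every listed class other than $\mathsf{Exact}$, $\mathsf{Loss}$ and $\mathsf{Field}$ is defined by a closed condition on $b$ alone. In those three classes,
$$Df_j(x)^\top y=b_j(x,y)-b_j(x,0)$$
converges locally uniformly. Hence $Df_j\to Df$, and the defects converge locally uniformly. A locally uniform limit of gradients is a gradient, which settles $\mathsf{Loss}$ at every depth.

The classes in the first item are plainly distinct. Each $J(S)$ contains $e^{-1/y^2}$, and each $O(S)$ contains $ye^{-1/y^2}$. For $s<r$, either system contains $y^{s+1}$ exactly when $s\in S$. The hooks with these defects, together with $\mathrm{hook}(y+1)$, distinguish all the remaining classes. ∎

**Proof of Corollary 6.2.** For $r=0,\dots,4$, the numbers of additive subsets of $[0,r)$ are $1,2,4,6,10$. The numbers contained in $2\mathbb N$ are $1,2,2,4,4$. Adding the six other classes gives the stated totals. Every subsemigroup of $\mathbb N$ is finitely generated, so there are countably many classes at depth $\infty$. The semigroups $d\mathbb N$ give infinitely many.

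Let $S_0$ be a finite set generating $S$, and consider
$$\mathrm{hook}\Bigl(y+\sum_{s\in S_0}y^{s+1}+\varphi(y)\Bigr).$$
The least listed class containing this rule is $\mathsf{Jet}(S)$ when $\varphi(y)=e^{-1/y^2}$. It is $\mathsf{Odd}(S)$ when $S\subseteq2\mathbb N$ and $\varphi(y)=ye^{-1/y^2}$. The identity generates $\mathsf{Exact}$, and $\mathrm{hook}(1+y^2)$ generates $\mathsf{All}$. Table 1 gives generators for the other four classes. ∎

**Proof of Theorem 6.3.** Each $\mathsf{Eq}(G)$ is a closed class, so $[\mathcal F]\subseteq\mathsf{Eq}(G(\mathcal F))$.

Let $N$ be the defect system of $[\mathcal F]$. It contains a non-affine function. By Propositions 5.2 and 5.3,
$$[\mathcal F]=\mathcal C(N)=\mathsf{Eq}(G(N)).$$
Since this class contains $\mathcal F$, we have $G(N)\subseteq G(\mathcal F)$. This gives the reverse inclusion.

A scaling monoid is closed, contains $1$, and is stable under products and inverses of nonzero elements. If it contains some $\lambda\ne1$, then $b(x,0)=\lambda b(x,0)$ forces $b(x,0)=0$, so it contains $0$. Hence it has one of the stated forms.

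Every $\mathsf{Eq}(G)$ contains the median rule, which is non-affine. It remains to show that $G(\mathsf{Eq}(G))=G$. For $G=\{1\}$, use $\mathrm{hook}(1)$. For $G=\{0\}\cup G'$, let $\theta(y)$ be the distance from $y$ to $G'$ in a bounded invariant metric on $\mathbb R^\times$. Then $y\theta(y)$ extends continuously to $0$, and its hook lies in $\mathsf{Eq}(G)$. If this hook commutes with $\lambda\ne0$, then $\theta(\lambda)=\theta(1)=0$, so $\lambda\in G'$. ∎

**Proof of Corollary 6.4.** The affine rules form a proper closed class, and so do the rules with $b(x,0)=0$. This proves necessity. In the smooth setting, Theorem 6.1 shows that every proper closed class lies in one of these two. In the continuous setting, the two conditions give $G(\mathcal F)=\{1\}$, and Theorem 6.3 applies. ∎

**Proof of Proposition 6.5.** The *shape* of a network $1\to1$ records the types of its factors and the members of $\mathcal F$ that it calls. There are countably many shapes. Number them $i=1,2,\dots$.

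At the input $x=0$, a network of shape $i$ has backward map $y\mapsto\Theta_i(\theta,y)$. Here $\theta\in\mathbb R^{q_i}$ lists the Jacobians of its factors $\mathsf Rg$ and the arguments of its calls. The function $\Theta_i$ is smooth and depends only on the shape.

Choose $q_i+1$ distinct points in $[i,i+1)$. Evaluating $\Theta_i$ at these points gives a smooth map $\mathbb R^{q_i}\to\mathbb R^{q_i+1}$, whose image has measure zero. Choose a vector of values outside this image.

The chosen points form a closed discrete subset of $[1,\infty)$. So there is an odd smooth $\sigma$ that equals $y$ near $0$ and takes all the chosen values. No network over $\mathcal F$ has the rule $\mathrm{hook}(\sigma)$. However, the defect of this rule is odd and vanishes near $y=0$. By Theorem 6.1, it lies in every closed class containing a non-affine rule, at every depth. ∎
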